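\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb{E}}

\title{Diagnostic Tests, Overlapping Validation Studies,\\ and Blackwell Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge about a diagnostic test usually comes from several validation studies, each recording only some of the relevant variables. Such studies determine a set of Blackwell experiments, and the set can exhibit dilation. I ask when it is nevertheless worth exactly as much as one fixed experiment in every decision problem, where worth is the payoff that a protocol can guarantee. The main theorem answers this for every arrangement of studies and every panel of tests. With a binary health state, such an experiment exists for all data if and only if three elementary simplifications reduce the arrangement to chains of comparisons. The experiment is then computed from minimum cuts. For a binary reference it is obtained by censoring the apparent predictive values. For every other arrangement it fails to exist on an open set of distributions. With three or more health states, it exists for all data if and only if, after irrelevant tests are discarded, the whole panel is validated in one study against the true state.
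\end{abstract}

\section{Introduction}

Models of medical decisions describe a test by its distribution of results in each health state, that is, as an experiment in the sense of \citet{blackwell}. Validation studies rarely deliver this object. One study establishes the accuracy of a reference test, another compares a new test with the reference, and a third compares two new tests with each other. No study records all variables for the same people.

\citet{ziegler} draws the consequence for the simplest arrangement, with one binary reference and one binary new test. If the reference is imperfect, the data are compatible with many experiments. The new test may even be a dilation \citep{seidenfeld}: whatever its result, the range of possible infection probabilities contains the prior. He concludes that Blackwell's theory does not apply and that optimal testing has to account for the ambiguity. He leaves open tests with more than two results, and he warns that with several tests even sharp bounds may be unknown. \citet{obradovic} derives the identified set for sensitivity and specificity, and \citet{oz} characterize dilation and develop a statistical test for it. Both papers treat one binary test and one binary reference.

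In this paper, I determine when this ambiguity can be replaced by an ordinary experiment. A decision maker chooses a protocol that maps test results to actions, and evaluates it by its worst expected payoff over all distributions compatible with the studies \citep{gilboa}. Say that the data \emph{amount to} an experiment if, in every decision problem, the best guarantee equals the Bayesian value of that experiment. In that case a regulator can publish one accuracy table that serves all users, and tests can be ranked by Blackwell's order. Otherwise no table of accuracies, however conservative, gives the right value for all uses.

Whether this is possible depends on the \emph{design}, the list of which variables were observed together. The basic positive case is a \emph{chain}, in which the health state is compared with some references, these with further references, and so on up to the tests in use. Three operations simplify a design: pruning tests that cannot matter, splitting it into parts linked only by the health state, and stratifying by an available result that every study records. Theorem~\ref{thm:main} states:
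\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering The data from a design always amount to an experiment if and only if pruning, splitting and stratifying reduce the design to chains.}}
\end{center}
The criterion can be checked in polynomial time, and no conditional independence is assumed. \citeauthor{ziegler}'s design is a chain. So an imperfect standard by itself never takes a protocol designer outside Blackwell's theory, however many results the two tests have. Other familiar designs do, among them a composite of two separately calibrated references. Theorem~\ref{thm:states} completes the classification for three or more health states, where only validation against a perfect standard survives.

The closest result is due to \citet{deoliveira}. They consider signals that are each observed separately with a binary state, and show that the guaranteed value is that of their Blackwell supremum. This is one family of designs, without references, and my splitting step is their argument. The failure of that argument for three states goes back to \citet{bertschinger}. \citet{wang} compares general sets of experiments, and \citet{cross} bound the conditional means compatible with two overlapping data sets. Least favorable distributions that serve all thresholds at once originate with \citet{huber} and \citet{huberstrassen}, and my construction for chains adapts the balanced flows of \citet{megiddo} and \citet{fujishige}.

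The main work lies in showing that there are no further positive cases. The statement is modeled on the theorem of \citet{vorobev}, who classifies the designs for which consistent marginals always have a joint distribution. The resulting class is different here: it omits some of his acyclic designs and includes some cyclic ones. Pruning is related to collapsibility of contingency tables \citep{asmussen}, and splitting and stratifying resemble the recursion for safe database queries in \citet{dalvi}.

\section{Main Analysis}

Let $x=1$ if a person is infected and $x=0$ otherwise. The finite set $V$ of variables consists of $x$, a set $Z$ of tests whose results the decision maker will see (the \emph{panel}), and a set $Y$ of tests used only for validation (the \emph{references}). A covariate such as age counts as a test.

A \emph{design} specifies these sets and a family of subsets of $V$, the \emph{studies}, whose union is $V$. Knowing the prevalence and the accuracy of a test $y$ counts as a study $\{x,y\}$. A set of variables is \emph{observed} if it is contained in a study. Only the observed sets matter, so I take the studies to be the maximal observed sets. Two distinct variables are \emph{adjacent} if they are observed together. Connectedness, components and cliques refer to this graph, and $N(C)$ is the set of variables outside $C$ that are adjacent to a member of $C$. The \emph{restriction} to a set $W\ni x$ has panel $Z\cap W$ and keeps the observed subsets of $W$.

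An \emph{instance} gives each test a finite set of results and fixes a joint distribution $P$ of all variables. Write $p=P(x=1)$. A distribution $Q$ is \emph{compatible} if it has the same marginal as $P$ on every study. Thus all studies refer to one population, and sampling error is ignored.

An \emph{experiment} $R$ is a joint distribution of $x$ and a finite signal, with $R(x=1)=p$. Each compatible $Q$ is an experiment whose signal is the result of the panel. A decision problem is a payoff function $u(x,a)$ with finitely many actions. A \emph{protocol} $\delta$ assigns a possibly random action to each signal, and $\val_R(u)$ is the largest expected payoff under $R$. By the minimax theorem, the guaranteed value is
\begin{equation}\label{eq:value}
\max_\delta\ \min_{Q\text{ compatible}}\E_Q\,u(x,\delta(Z))=\min_{Q\text{ compatible}}\val_Q(u).
\end{equation}
The data \emph{amount to} $R$ if \eqref{eq:value} equals $\val_R(u)$ for every $u$. A design is \emph{Blackwellian} if in every instance the data amount to some experiment.

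Let $\pi$ be the posterior probability of infection under $R$. For $t\in[0,1]$, define the \emph{benefit curve}
\begin{equation}\label{eq:curve}
c_R(t)=\max_A\big\{(1-t)R(x=1,A)-tR(x=0,A)\big\}=\E_R(\pi-t)^+,
\end{equation}
where $A$ ranges over sets of signals.\footnote{This is the value of a treatment decision with threshold $t$. Up to the factor $1-t$, it is the net benefit of \citet{vickers} at the best rule.} I use Blackwell's theorem in the following form \citep{blackwell}. The inequality $\val_{R'}\le\val_R$ holds for all problems if and only if $R'$ is a garbling of $R$, meaning that it arises by randomizing the signal of $R$ without access to $x$. For binary $x$ this is equivalent to $c_{R'}\le c_R$. Call a compatible distribution \emph{least informative} if it is a garbling of every compatible distribution.

\begin{lemma}\label{lem:least}
The data amount to an experiment if and only if a least informative compatible distribution $Q^*$ exists, and then they amount to $Q^*$. This holds for any finite number of health states.
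\end{lemma}

\begin{proof}
If $Q^*$ exists, it attains the minimum in \eqref{eq:value} for every $u$. Conversely, suppose the data amount to $R$, so that $\val_Q\ge\val_R$ for all compatible $Q$. Enumerate the problems with rational payoffs as $u_1,u_2,\dots$ Consider the problem of choosing an action in each of $u_1,\dots,u_n$, with the payoffs added. Under any experiment its value is the sum of the $n$ values. A minimizer $Q_n$ in \eqref{eq:value} therefore satisfies $\val_{Q_n}(u_j)=\val_R(u_j)$ for all $j\le n$. By continuity, a limit point $Q^*$ of $(Q_n)$ has $\val_{Q^*}=\val_R$.
\end{proof}

The positive results give a stronger property. Call a compatible $Q^*$ \emph{certified} if for every $t$ there is a set $A_t$ of panel results that attains $c_{Q^*}(t)$ in \eqref{eq:curve} and satisfies
\begin{equation}\label{eq:cert}
Q(x=1,A_t)\ge Q^*(x=1,A_t),\qquad Q(x=0,A_t)\le Q^*(x=0,A_t)
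\end{equation}
for all compatible $Q$. In words, the sensitivity and specificity that $Q^*$ promises at each threshold are guaranteed by the data. A certified distribution is least informative, because \eqref{eq:cert} gives $c_Q\ge c_{Q^*}$.

\subsection{A chain of reference tests}

A design is a \emph{chain} if there is a list $S_1,\dots,S_k$ of observed sets, including every study, such that $x\in S_1$, $Z\subseteq S_k$, and each variable belongs to consecutive members of the list. Put $T_0=\{x\}$, $T_i=S_i\cap S_{i+1}$ for $0<i<k$, and $T_k=Z$.

\begin{proposition}[Chains]\label{prop:chain}
Every instance of a chain has a certified distribution $Q^*$, and
\begin{equation}\label{eq:cut}
c_{Q^*}(t)=\max_{B_1,\dots,B_k}\Big\{P(x=1,B_1)-\sum_{i=2}^kP(B_{i-1}\setminus B_i)-tP(B_k)\Big\},
\end{equation}
where $B_i$ ranges over the events determined by the variables in $T_i$.
\end{proposition}

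\begin{proof}
Form a network whose nodes in layer $i=0,\dots,k$ are the joint values of $T_i$. Each joint value $s$ of $S_i$ is an arc of capacity $P(s)$ from its restriction to $T_{i-1}$ to its restriction to $T_i$. Consider the flows that respect the capacities, are conserved in layers $1,\dots,k-1$, and send $p$ out of the node $x=1$ and nothing out of the node $x=0$ in layer $0$.

Every compatible $Q$ gives such a flow, $f(s)=Q(x=1,s)$. Conversely, take such a flow and let $f_i$ be the measure it defines on the values of $S_i$. The measures $f_i$ and $f_{i+1}$ agree on $T_i=(S_1\cup\dots\cup S_i)\cap S_{i+1}$. Gluing them successively, independently conditional on $T_i$, gives a measure $Q^1$ with marginals $f_i$. The unused capacities glue in the same way to a measure $Q^0$. The arcs out of $x=1$ have total capacity $p$ and hence are full. So $Q^1$ is concentrated on $x=1$ and $Q^0$ on $x=0$. Therefore $Q^0+Q^1$ is compatible and gives the flow $f$.

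Let $q(z)$ be the flow into node $z$ of the last layer. Choose a flow minimizing $\sum_z q(z)^2/P(z)$, where results of probability zero are dropped. Let $Q^*$ be a corresponding distribution, with posteriors $\pi(z)=q(z)/P(z)$.

Fix $t$ and let $A_t=\{\pi>t\}$. Mark every node that can be reached from $A_t$ by moving backward along arcs with positive flow or forward along arcs with spare capacity. Let $B_i$ be the event that $T_i$ takes a marked value. Then $B_k=A_t$. Otherwise a small amount of flow could be rerouted from a result with $\pi>t$ to one with $\pi\le t$, which would lower the objective.

For arbitrary events of the stated kind and every compatible $Q$,
\begin{equation}\label{eq:link}
Q(x=1,B_i)\ge Q(x=1,B_{i-1})-P(B_{i-1}\setminus B_i),\qquad i=2,\dots,k.
\end{equation}
Moreover, $Q(x=1,B_1)$ and $Q(B_k)$ are determined by the data. Summing \eqref{eq:link} shows that $c_Q(t)$ is at least the right side of \eqref{eq:cut}. For the marked events, arcs from marked to unmarked nodes are full and arcs from unmarked to marked nodes are empty. Hence $Q^*$ satisfies \eqref{eq:link} with equality. This proves \eqref{eq:cut} and the first inequality in \eqref{eq:cert}. The second follows from $Q(A_t)=P(A_t)$.
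\end{proof}

Expression \eqref{eq:cut} is a minimum cut problem. It dichotomizes each reference and counts every apparent false negative along the chain as a lost infection. The best dichotomizations vary with $t$, but the worst distribution does not. With one binary reference the solution is explicit.

\begin{corollary}[Censoring]\label{cor:censor}
Let the studies be $\{x,y\}$ and $\{y\}\cup Z$, where the reference $y$ is binary and $P(x=1,y=0)\le pP(y=0)$. Put $\alpha=P(x=0,y=1)$, $\beta=P(x=1,y=0)$ and $\eta(z)=P(y=1\mid z)$, and define
\[
\ell=\max\{t\in[0,1]:\E(t-\eta)^+\le\beta\},\qquad h=\min\{t\in[0,1]:\E(\eta-t)^+\le\alpha\}.
\]
Then
\begin{equation}\label{eq:censor}
c_{Q^*}(t)=\max\{0,\ p-t,\ \E(\eta-t)^+-\alpha\}.
\end{equation}
If $\ell\ge h$, the data amount to the uninformative experiment. If $\ell<h$, they amount to the experiment in which $z$ has probability $P(z)$ and posterior $\min\{h,\max\{\ell,\eta(z)\}\}$.
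\end{corollary}

\begin{proof}
Maximize over $B_2$ in \eqref{eq:cut}. Taking $B_1$ to be empty, certain, or $\{y=1\}$ gives the three terms of \eqref{eq:censor}. Taking $B_1=\{y=0\}$ gives at most $\beta-tP(y=0)\le(p-t)^+$.

The third term also equals $p-t+\E(t-\eta)^+-\beta$. So it is positive exactly when $t<h$, and it exceeds $p-t$ exactly when $t>\ell$. If $\ell\ge h$, this gives $c_{Q^*}(t)=(p-t)^+$. Suppose $\ell<h$. The constraints defining $\ell$ and $h$ bind, so the censored posterior has mean $\E\eta-\alpha+\beta=p$. Its benefit curve is $p-t$ below $\ell$, the third term on $[\ell,h]$, and zero above $h$. This is \eqref{eq:censor}.
\end{proof}

Thus the decision maker may treat the reference as perfect, provided she censors the most extreme apparent predictive values, much as \citet{huber} censors likelihood ratios. If the reference has no false positives and sensitivity $\sigma$, the experiment is uninformative exactly when $\max_z\eta(z)\le P(y=1)/\sigma$. For binary $z$ this is the dilation condition of \citet{ziegler}.

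\subsection{General designs}

Each of the following \emph{simplifications} replaces a design by one or two restrictions with fewer variables.
\begin{description}
\item[Prune.] Let $C$ be a nonempty set of tests such that $N(C)$ is observed, and either $C\cap Z=\emptyset$ or $N(C)\subseteq Z$. Restrict to $V\setminus C$.
\item[Split.] Let the tests be partitioned into nonempty sets $V_1,V_2$ with no adjacency between them. Restrict to $V_1\cup\{x\}$ and to $V_2\cup\{x\}$.
\item[Stratify.] Let $w\in Z$ belong to every study. Restrict to $V\setminus\{w\}$.
\end{description}

\begin{proposition}[Simplification]\label{prop:simplify}
Suppose a simplification yields designs all of whose instances have certified distributions. Then every instance of the original design has a certified distribution.
\end{proposition}

\begin{proof}
\emph{Prune.} Every study lies in $V\setminus C$ or in $C\cup N(C)$. Take a certified distribution on $V\setminus C$. It agrees with $P$ on the observed set $N(C)$, so drawing $C$ from $P(\cdot\mid N(C))$ extends it to a compatible distribution. If $C\cap Z=\emptyset$, the panel is unchanged. If $N(C)\subseteq Z$, the added results are drawn using only results already in the panel. In both cases the benefit curve is unchanged, and the same sets $A_t$ work.

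\emph{Split.} Let $Q_1^*,Q_2^*$ be certified for the two parts, and let $c$ be the maximum of their benefit curves. Extended by $p-t$ for $t<0$ and by zero for $t>1$, the function $c$ is convex and piecewise linear. The jumps of its slope form a distribution of posteriors with mean $p$, so $c=c_R$ for an experiment $R$. Both $Q_j^*$ are garblings of $R$. Draw $x$ and a signal from $R$, and generate each $Z\cap V_j$ by the respective garbling. Then draw the rest of $V_j$ from $Q_j^*$ conditional on $x$ and $Z\cap V_j$. The resulting $Q^*$ is compatible, and $c_{Q^*}\le c$. For each $t$, the set $A_t$ of the part with the larger curve attains $c(t)$ and satisfies \eqref{eq:cert}.

\emph{Stratify.} A distribution is compatible exactly when it has the right marginal for $w$ and, conditional on each value of $w$, is compatible with $P(\cdot\mid w)$ in the restricted design. Choose a certified distribution in each stratum, and let $A_t$ use that stratum's set.
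\end{proof}

The proof also computes the benefit curve. It is unchanged by pruning, is the maximum over the parts of a split, and is the average over strata. The main result says that these constructions exhaust all possibilities.

\begin{theorem}[Classification]\label{thm:main}
For a design with a binary health state, the following are equivalent.
\begin{enumerate}
\item[(i)] The design is Blackwellian.
\item[(ii)] Every instance has a certified distribution.
\item[(iii)] Some sequence of simplifications leaves only chains.
\item[(iv)] Every sequence of simplifications, continued until none applies, leaves only chains.
\end{enumerate}
If these conditions fail, then for suitable finite sets of results there is a nonempty open set of distributions $P$ whose data amount to no experiment.
\end{theorem}

\begin{proof}
Every sequence of simplifications terminates, so (iv) implies (iii). Propositions~\ref{prop:chain} and~\ref{prop:simplify} show that (iii) implies (ii), and Lemma~\ref{lem:least} shows that (ii) implies (i). Appendix~\ref{app} proves that restrictions of a Blackwellian design are Blackwellian (Lemma~\ref{lem:minor}), and that a Blackwellian design admitting no simplification is a chain (Proposition~\ref{prop:irreducible}). Hence (i) implies (iv).

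For the last claim it suffices to show that, for fixed sets of results, the instances with a least informative distribution form a closed set. Let $P_n\to P$, with least informative distributions $Q_n^*\to Q^*$ along a subsequence. Then $Q^*$ is compatible with $P$. Let $Q$ be any distribution compatible with $P$. By \citet{hoffman}, the distance from a point to the solution set of a feasible linear system is at most a constant times its violation of the system, where the constant depends only on the coefficient matrix. So there are $Q_n\to Q$ compatible with $P_n$. Taking limits in $\val_{Q_n^*}\le\val_{Q_n}$ gives $\val_{Q^*}\le\val_Q$.
\end{proof}

By (iv), the simplifications can be applied in any order, so the criterion can be checked in polynomial time.\footnote{If $C$ can be pruned, choose a study $S\supseteq N(C)$. Put $F=S$ if $C\cap Z=\emptyset$ and $F=S\cap Z$ otherwise. If $C\subseteq F$, any single member of $C$ can be pruned. If not, $C$ contains a component of $V\setminus F$, and this component can be pruned. So only polynomially many sets have to be tried.} In a Blackwellian design, dilation also gives an exact criterion for a panel to be worthless.

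\begin{corollary}[Dilation]\label{cor:dilation}
In an instance of a Blackwellian design, the following are equivalent: (a) the panel raises the guaranteed value in no decision problem; (b) some compatible distribution makes $Z$ independent of $x$; (c) for every set $A$ of panel results, some compatible distribution makes $A$ independent of $x$.
\end{corollary}

\begin{proof}
Let $Q^*$ be certified. Each of (a) and (b) says that $Q^*$ is uninformative, and (b) implies (c). Applying (c) to $A_p$ and using \eqref{eq:cert} gives $c_{Q^*}(p)=0$. Hence $\pi=p$ almost surely under $Q^*$.
\end{proof}

When the panel is observed, (c) says that every nontrivial way of reporting it as positive or negative is a dilation in the sense of \citet{ziegler}.

\subsection{Decisions for the overall population}

Prevalence among future patients may be unknown and may differ from $p$. Assume, as in \citet{oz}, that the distribution of panel results given $x$ carries over from the studies. The same experiment then remains valid.

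\begin{proposition}[Unknown prevalence]\label{prop:prevalence}
Let $0<p<1$ and let $Q^*$ be certified. For every decision problem and every protocol $\delta^*$ there is a protocol $\delta$ such that, for all compatible $Q$ and $j\in\{0,1\}$,
\[
\E_Q[u(x,\delta(Z))\mid x=j]\ \ge\ \E_{Q^*}[u(x,\delta^*(Z))\mid x=j].
\]
\end{proposition}

\begin{proof}
Call the right side $b_j$. Let $M$ be the set of distributions of $(x,Z)$ with arbitrary prevalence in which $Z$ given $x=j$ has distribution $Q_j(\cdot\mid x=j)$, for some compatible $Q_0$ and $Q_1$. This set is convex and compact. Fix $Q_0$ and $Q_1$. At prevalence $p$, the resulting experiment has a benefit curve of at least $c_{Q^*}$, by \eqref{eq:cert}. It can therefore be garbled into $Q^*$. Following the garbling by $\delta^*$ yields the conditional payoffs $b_0,b_1$, whatever the prevalence. Thus $\min_M\max_\delta\E[u-b_x]\ge0$. By the minimax theorem, one $\delta$ has $\E[u-b_x]\ge0$ throughout $M$. Now take prevalence zero and one.
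\end{proof}

Since $Q^*$ is itself compatible, no protocol can guarantee more than it earns under $Q^*$. So for any set of possible prevalences, the best guarantee is the same as if the accuracy of the panel were known to be that of $Q^*$.

\section{Applications}

\subsection{A dilation with positive value}

Let $p=1/2$ and let a binary reference have sensitivity and specificity of $80\%$, so that $\alpha=\beta=0.1$. A new test has ten equally likely results, five with $\eta=0.9$ and five with $\eta=0.1$. The errors of the reference can be concentrated on any one result. Consequently, after every result the possible infection probabilities fill all of $[0,1]$.

They cannot be concentrated on all results at once. Corollary~\ref{cor:censor} gives $\ell=0.3$ and $h=0.7$. In every decision problem, the test is worth exactly as much as a binary test with known sensitivity and specificity of $70\%$. Beyond binary tests, bounds computed result by result can therefore miss all of the guaranteed information.

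\subsection{COVID-19 tests}

Table~\ref{tab:covid} uses the four data sets tabulated by \citet{ziegler}. The reference is a PCR test with no false positives and sensitivity $\sigma$, so $p=P(y=1)/\sigma$. In the informative cases, Corollary~\ref{cor:censor} gives sensitivity $P(y=1,z=1)/p$ and specificity $1-P(y=0,z=1)/(1-p)$. For these binary tests the pair is the lower end of the identified segment of \citet{obradovic}. By Proposition~\ref{prop:prevalence}, using it as the true accuracy gives the exact guaranteed value for every payoff function and prevalence.

\begin{table}[ht]
\centering
\caption{Sensitivity and specificity of the equivalent experiment, in percent}\label{tab:covid}
\begin{tabular}{lccc}
\toprule
Test & $\sigma=0.6$ & $\sigma=0.85$ & $\sigma=0.98$\\
\midrule
Standard Q & 53.4, 99.5 & 75.7, 99.7 & 87.2, 99.7\\
BinaxNOW & 50.8, 98.1 & 71.9, 98.4 & 82.9, 98.5\\
CT, Netherlands & uninformative & 75.8, 63.3 & 87.4, 67.7\\
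CT, Wuhan & uninformative & uninformative & 94.6, 23.2\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Common validation designs}

Table~\ref{tab:designs} applies Theorem~\ref{thm:main}. The letter $y$ denotes references, while $z$ and $w$ denote members of the panel.

\begin{table}[ht]
\centering\small
\caption{Which designs are Blackwellian}\label{tab:designs}
\begin{tabular}{llc}
\toprule
Design & Studies & Blackwellian\\
\midrule
Successive references & $xy_1,\ y_1y_2,\ \dots,\ y_nz$ & yes\\
Jointly calibrated composite reference & $xy_1y_2,\ y_1y_2z$ & yes\\
Each test has its own reference & $xy_j,\ y_jz_j$ for all $j$ & yes\\
The same, reported by age group $w$ & $wxy_j,\ wy_jz_j$ for all $j$ & yes\\
Separately calibrated composite reference & $xy_1,\ xy_2,\ y_1y_2z$ & no\\
Separate comparisons with two references & $xy_1y_2,\ y_1z,\ y_2z$ & no\\
Known accuracies and a head-to-head study & $xz_1,\ xz_2,\ z_1z_2$ & no\\
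Two tests with a common reference & $xy,\ yz_1,\ yz_2$ & no\\
\bottomrule
\end{tabular}
\end{table}

In each negative row, the proof of Lemma~\ref{lem:obstructions} gives data with a notable property. There are two treatment decisions such that the panel has no guaranteed value for either one, but has strictly positive guaranteed value for a decision maker who faces both. No experiment behaves like this, since its value is additive.

\section{Discussion and Extension}

\subsection{Beyond Two Health States}

Diseases often have several types or stages. The definition of a Blackwellian design applies unchanged, but almost no design satisfies it.

\begin{theorem}[Three or more states]\label{thm:states}
Let $x$ take a fixed finite number of values, at least three. A design is Blackwellian if and only if pruning alone reduces it to a single study.
\end{theorem}

\begin{proof}
With a single study only $P$ is compatible. The extension used for pruning in Proposition~\ref{prop:simplify} adds no information, for any number of states, so it preserves the property of being least informative. This proves sufficiency.

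For necessity, I first exclude two designs. Let $x$ be uniform on $\{0,1,2\}$ and let all tests be binary.

\emph{Studies $\{x,y\},\{y,z\}$ with panel $\{z\}$.} Let $y=1$ exactly when $x\ne0$, and let $P(z=1\mid y)=y/2$. The compatible vectors $Q(z=1\mid x)$ are $(0,s,1-s)$ for $s\in[0,1]$. A garbling of the vector with $s=0$ does not distinguish states $0$ and $1$. A garbling of the vector with $s=1$ does not distinguish states $0$ and $2$. No compatible vector is constant, so none is least informative.

\emph{Studies $\{x,z_1\},\{x,z_2\}$ with panel $\{z_1,z_2\}$.} Let $z_j=0$ in state $j$, and let $z_j$ be a fair coin in the other two states. The only free parameter is $s=Q(z_1=z_2=1\mid x=0)\in[0,1/2]$. No result reveals state $0$ when $s=0$, and no result excludes it when $s=1/4$. A least informative distribution could therefore do neither. But $(1,1)$ reveals state $0$ if $s>0$, and $(0,0)$ excludes it if $s=0$.

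Now prune a Blackwellian design as far as possible. By Lemma~\ref{lem:minor}, it remains Blackwellian and has neither of these two designs as a minor. It is also Blackwellian for binary $x$, since states may have probability zero. So Lemmas~\ref{lem:joint} and~\ref{lem:panel} apply. A panel test not adjacent to $x$ would be joined to $x$ by a path of references, and merging these references gives the first excluded design. Hence $Z\subseteq N(x)$. Two nonadjacent panel tests would give the second. So $Z$ is a clique, and it is observed by Lemma~\ref{lem:panel}. By Lemma~\ref{lem:joint}(a) with $E=\{x\}$, the set $Z\cup\{x\}$ is observed. Then $Y$ could be pruned unless it is empty.
\end{proof}

\subsection{Continuous Test Results}

Finiteness of the sets of results is not needed for the existence of a least informative distribution. This covers, for example, the cycle threshold of a PCR test.

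\begin{proposition}[Continuous results]
Let $x$ be binary, let the design be Blackwellian, and let the tests take values in standard Borel spaces. For every $P$ there is a compatible $Q^*$ with $c_{Q^*}\le c_Q$ for all compatible $Q$.
\end{proposition}

\begin{proof}
Identify each space with a Borel subset of $\{0,1\}^{\mathbb N}$. Let $Q_n$ be least informative for the instance that records only the first $n$ digits of each test, with later digits set to zero. By compactness, a subsequence converges weakly to some $Q^*$. Cylinder sets are open and closed, so $Q^*$ agrees with $P$ on the cylinders of every study and is compatible. Let $c^m$ denote the benefit curve based on the first $m$ digits. For $m\le n$ and compatible $Q$,
\[
c^m_{Q_n}\le c^n_{Q_n}\le c^n_Q\le c_Q .
\]
Letting $n\to\infty$ gives $c^m_{Q^*}\le c_Q$. Cylinders approximate every Borel set in measure, so $c^m_{Q^*}\to c_{Q^*}$.
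\end{proof}

\subsection{Scope of the Classification}

Theorem~\ref{thm:main} quantifies over all finite sets of results. If some tests are known to be binary, further designs can qualify, and I do not classify these. One case is of practical interest. Suppose $z_1,\dots,z_n$ are compared separately with the same binary reference $y$, as in Corollary~\ref{cor:censor}. Applying the splitting argument with $y$ in the role of the state gives a distribution of $(y,Z)$ that minimizes $\E(\eta-t)^+$ for all $t$ at once. By \eqref{eq:censor}, the data amount to the experiment whose benefit curve is the maximum of the $n$ individual curves.

The results concern a protocol chosen before the test is taken, as in a clinical guideline. A clinician who instead takes the worst case separately after each result can act differently \citep{gruenwald} and remains exposed to the losses described by \citet{oz}.

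\appendix
\section{Characterization of Blackwellian designs}\label{app}

This appendix proves the necessity part of Theorem~\ref{thm:main}. By Lemma~\ref{lem:least}, a design is Blackwellian exactly when every instance has a least informative distribution.

Let $V'\ni x$ be a finite set. For each $v\in V'$ choose a nonempty connected set $C_v\subseteq V$, such that $x\in C_v$ exactly when $v=x$, and $C_x\cap Z=\emptyset$. These sets may overlap. They define a design on $V'$, called a \emph{minor}. A set $U\subseteq V'$ is observed in the minor if some study meets $C_v$ for every $v\in U$. The panel of the minor is $\{v:C_v\cap Z\neq\emptyset\}$. Restrictions are minors in which the $C_v$ are singletons.

\begin{lemma}\label{lem:minor}
For any number of health states, every minor of a Blackwellian design is Blackwellian.
\end{lemma}

\begin{proof}
Take an instance of the minor, with random values $(\omega_v)_{v\in V'}$. Let each $w\in V$ report the list of those $\omega_v$ for which $w\in C_v$. In particular, $x$ reports $\omega_x$. This is an instance of the original design. Under any compatible distribution, adjacent members of $C_v$ report the same value of $\omega_v$ almost surely, because they are observed together. By connectedness, all members of $C_v$ do. A study then records exactly those $\omega_v$ for which it meets $C_v$, and the same holds for the panel. So the compatible distributions of the two instances correspond one to one and give the same experiments up to relabeling.
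\end{proof}

Call a set of variables a \emph{gap} if it is not observed but all its proper subsets are. Every unobserved set contains a gap. A gap has at least two members, and a gap inside a clique has at least three.

\begin{lemma}\label{lem:obstructions}
No design of the following types is Blackwellian.
\begin{enumerate}
\item[(I)] $V=U\cup\{x\}$ for a gap $U$ with $|U|\ge3$ and $Z\subsetneq U$. The set $V\setminus Z$ is observed, and $Z\cup\{x\}$ is not. Here $x\in U$ is allowed.
\item[(II)] $V=Z\cup\{x,y\}$, the panel $Z$ is a gap, and the reference $y$ is adjacent to all other variables.
\item[(III)] $V=Z\cup\{x\}$, the panel $Z$ is a gap with $|Z|\ge3$, and $x$ belongs to every study.
\item[(IV)] $Z=\{z_1,\dots,z_4\}$, and the studies are $\{x,z_1,z_2\}$, $\{x,z_2,z_3\}$, $\{x,z_3,z_4\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a binary vector, let $\chi=1$ if its sum is even and $\chi=-1$ otherwise. A function on $\{0,1\}^n$ whose sum over each single coordinate vanishes is a multiple of $\chi$.

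For types (I)--(III), I specify a support for $P$ such that the compatible distributions form a segment $(P_s)$, with $P=P_0$ in its interior. I also find two panel results $z',z''$ whose posteriors increase strictly with $s$.

\emph{Type (I) with $|Z|\ge2$.} Let all variables be binary. The support consists of the outcomes in which $x$ is the product of the variables in $U\setminus Z$. If $x\in U$, then $U\setminus Z=\{x\}$ and this is no restriction. Since $V\setminus Z$ is observed, every compatible $Q$ lives on this support, which is a copy of $\{0,1\}^U$. All proper subsets of $U$ are observed, so $Q-P=s\chi$.

Conversely, $\chi$ has zero marginal on every study. Indeed, a study without $x$ is a proper subset of $U$. A study with $x$ omits a member of $Z$, which can be flipped without changing $x$. Along the segment, $P_s(z)$ is constant because $Z$ is observed. After fixing the sign of $s$, the probability $P_s(x=1,z)$ changes by $s\chi(z)$. Take two even results as $z',z''$.

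\emph{Type (I) with $Z=\{z\}$.} Now $x\notin U$. Write $U=\{a_1,\dots,a_m,r,z\}$ with $m\ge1$. Let $a=(a_1,\dots,a_m)$ be binary, and let $r$ and $z$ be residues modulo $3$. The support is defined by $b:=z-r\in\{0,1\}$ and
\[
x=1\iff(r=0\text{ and }\chi(a)=1)\ \text{ or }\ (r=1\text{ and }\chi(a)=-1).
\]
Each condition involves an observed set, so it holds under every compatible $Q$. The marginals that omit some $a_j$ or $z$ force $Q-P=s_r\chi(a,b)$. The marginal that omits $r$ forces $s_z=s_{z-1}$, so all $s_r$ equal one number $s$. Studies containing $x$ omit $z$ and impose nothing further. Along the segment, $P_s(z)$ is constant, and $P_s(x=1,z)$ changes by $2^{m-1}s\,(1,-2,1)$ for $z=0,1,2$. Take $z'=0$ and $z''=2$.

\emph{Type (II).} Let the panel tests be binary. On the support, either $y$ reports the values of all other variables, or $y$ takes an extra value $\circ$, in which case $x=1$ and $z$ is arbitrary. Since $y$ is adjacent to all other variables, every compatible $Q$ lives on this support and agrees with $P$ off $\{y=\circ\}$. Since $Z$ is a gap, the permitted changes on $\{y=\circ\}$ are exactly $s\chi(z)$. So $P_s(x=0,z)$ is constant and $P_s(x=1,z)$ changes by $s\chi(z)$. Take two even results.

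\emph{Type (III).} Let the tests be binary. Call one even and one odd result \emph{exceptional}. The support consists of all outcomes other than $x=0$ together with an exceptional result. Compatibility means $Q-P=s_x\chi(z)$, and nonnegativity at the two excluded outcomes forces $s_0=0$. Put $s=s_1$. The exceptional results have posterior one and constant total probability, so their contribution to the benefit curve does not depend on $s$. Take two other even results.

In all these constructions, every nonexceptional result occurs in the support with both health states and has positive probability along the whole segment. So $P$ can be chosen to give $z'$ the strictly highest and $z''$ the strictly lowest posterior among the nonexceptional results. This ranking persists for $|s|\le\varepsilon$, for some $\varepsilon>0$.

Suppose $P_{s^*}$ is least informative, and write $\pi_s$ for the posterior under $P_s$. At $t=\pi_{-\varepsilon}(z')$, the nonexceptional results contribute nothing to the benefit curve of $P_{-\varepsilon}$. The same must hold for $P_{s^*}$. Hence $\pi_{s^*}(z')\le t$, and $s^*\le-\varepsilon$. At $t=\pi_{\varepsilon}(z'')$, the quantity $\E(t-\pi)^+=c(t)+t-p$ vanishes under $P_\varepsilon$, and hence under $P_{s^*}$. This gives $s^*\ge\varepsilon$, a contradiction.

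\emph{Type (IV).} Let $p=1/2$, and let $(z_2,z_3)$ be uniform on the cells $(0,0),(0,1),(1,1)$ and independent of $x$. Set $z_1=0$ when $z_2=1$, and $z_4=0$ when $z_3=0$. Under $P$, the remaining values of $z_1$ and $z_4$ equal one binary signal that matches $x$ with probability $3/4$ in each state and cell. Under $Q$, let $z_1=z_4=x$ in cell $(0,1)$, and let $z_1$ in cell $(0,0)$ and $z_4$ in cell $(1,1)$ be fair coins independent of $x$. Then $Q$ is compatible and $c_Q(1/2)=1/12$.

A least informative $Q^*$ is a garbling of $P$, so its posteriors lie in $[1/4,3/4]$. The probability of infection given $z_2=0$ and $z_1$ is fixed by the data at $1/4$ or $3/4$, and it is an average of these posteriors. So every posterior on $\{z_2=0\}$ is $1/4$ or $3/4$. The same holds on $\{z_3=1\}$, and these two events cover all cells. Thus $c_{Q^*}(1/2)=1/8>1/12$, a contradiction.
\end{proof}

The rest of the argument is combinatorial. From now on the design is Blackwellian, so it has no minor of types (I)--(IV).

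\begin{lemma}\label{lem:joint}
Let $E$ be connected, with $x\in E$ and $E\cap Z=\emptyset$, and let $T\subseteq N(E)$. Suppose that
\begin{enumerate}
\item[(a)] $T$ is an observed subset of $Z$, or
\item[(b)] $T\subseteq N(D)$ for a nonempty connected set $D$ disjoint from $E\cup N(E)$, and either $T\subseteq Z$ or $D$ meets $Z$.
\end{enumerate}
Then some study contains $T$ and meets $E$.
\end{lemma}

\begin{proof}
Otherwise, let $U\subseteq T$ be minimal among the sets not contained in a study meeting $E$. Since $T\subseteq N(E)$, we have $|U|\ge2$. Form a minor on $U\cup\{x\}$ with $C_x=E$, and with $C_v=\{v\}$ in case (a) or $C_v=\{v\}\cup D$ in case (b). Its panel is $U$, which is observed in the minor. A study meeting $E$ misses $D$, so it meets $C_v$ only if it contains $v$. Hence $U\cup\{x\}$ is a gap of the minor, which is of type (I).
\end{proof}

\begin{lemma}\label{lem:chain}
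If the design cannot be pruned and $Z$ is observed, then it is a chain $S_1,\dots,S_k$ in which only $S_1$ contains $x$.
\end{lemma}

\begin{proof}
If $Z=\emptyset$, then $V=\{x\}$, since otherwise all tests could be pruned. So let $Z\ne\emptyset$. Add to the graph an auxiliary vertex $*$ adjacent exactly to $Z$. Let $D_0$ be the component of $*$ after $x$ is removed. Any tests outside $D_0$ could be pruned, so there are none. Also $N(D_0)=\{x\}$, since otherwise all tests could be pruned. Put $E_0=\emptyset$.

I construct connected sets $D_0\supsetneq D_1\supsetneq\cdots$ containing $*$, with $T_i:=N(D_i)$ observed, and with the following property for $i\ge1$:
\begin{quote}
$(\dagger)$ There is a connected set $E_i\ni x$, disjoint from $D_i\cup T_i$, such that some study contains $T_i$ and meets $E_i$.
\end{quote}
Note that $Z\subseteq D_i\cup T_i$, and that the sets $D_i\cup T_i$ decrease. If $T_i\subseteq Z$, then $D_i\setminus\{*\}$ is empty, since otherwise it could be pruned. In that case $T_i=Z$, and the construction stops with $k=i\ge1$.

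\emph{The next set.} Suppose $T_i\not\subseteq Z$. For $a\in T_i\setminus Z$, let $D^a$ be the component of $*$ in $D_i\setminus N(a)$. It is a proper subset of $D_i$. Each neighbor of $D^a$ lies in $D_i\cap N(a)$ or in $T_i\setminus\{a\}$. As $T_i$ is a clique, $N(D^a)\subseteq N(a)$. Choose $a$ with $D^a$ maximal under inclusion, and put $D_{i+1}=D^a$ and $E_{i+1}=E_i\cup\{a\}$. The set $E_{i+1}$ is connected, contains $x$, and is disjoint from $D_{i+1}\cup T_{i+1}$. Moreover, $T_{i+1}\subseteq N(E_{i+1})$.

Let $D=D_{i+1}\setminus\{*\}$. If $D$ is empty, then $T_{i+1}=Z$. If not, then $D$ meets $Z$, and because $Z$ is a clique, $D$ is connected and $T_{i+1}\subseteq N(D)$. In either case Lemma~\ref{lem:joint} gives $(\dagger)$ for $i+1$. In particular, $T_{i+1}$ is observed.

\emph{The set $S_{i+1}:=T_i\cup T_{i+1}$ is observed.} For $i=0$ this is $(\dagger)$, since $E_1=\{x\}$. Let $i\ge1$. Any $a'\in T_i\setminus T_{i+1}$ has no neighbor in $D^a$. So $a'\notin Z$ and $D^{a'}\supseteq D^a$. Maximality gives $D^{a'}=D^a$, and hence $T_{i+1}\subseteq N(a')$. Thus $S_{i+1}$ is a clique.

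Suppose it contains a gap $U$. Then $|U|\ge3$, and $U$ lies in neither $T_i$ nor $T_{i+1}$. Put $L=U\setminus T_{i+1}$ and $F=U\cap T_{i+1}$. Form the minor with
\[
C_x=E_i,\qquad C_v=\{v\}\quad(v\in L),\qquad C_v=\{v\}\cup D\quad(v\in F).
\]
Its panel is $F$. A study meeting $D$ lies in $D\cup T_{i+1}$ and misses the nonempty set $L$, so $U$ remains a gap. The set $L\cup\{x\}$ is observed in the minor by $(\dagger)$. Some $v\in F$ lies outside $T_i$. For this $v$ we have $C_v\subseteq D_i$, and no study meets both $D_i$ and $E_i$. So $F\cup\{x\}$ is not observed in the minor. The minor is of type (I), a contradiction.

\emph{The sets form a chain.} The set $D_i\setminus(D_{i+1}\cup T_{i+1})$ consists of references, and its neighbors lie in $S_{i+1}$. It cannot be pruned, so it is empty. Therefore
\[
S_{i+1}=(D_i\cup T_i)\setminus D_{i+1}.
\]
Both sets on the right decrease with $i$, so each variable belongs to consecutive $S_j$. A study inside $D_i\cup T_i$ either lies in $S_{i+1}$, or meets $D_{i+1}$ and then lies in $D_{i+1}\cup T_{i+1}$. Every study lies in $D_0\cup T_0$, and none meets $D_k=\{*\}$. So every study lies in some $S_j$, and equals it by maximality. Finally, $Z=T_k\subseteq S_k$, and by $(\dagger)$ only $S_1$ contains $x$.
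\end{proof}

\begin{lemma}\label{lem:panel}
If the design cannot be pruned, then $Y\cup\{x\}$ is connected and $N(Y\cup\{x\})=Z$. Moreover, every clique in $Z$ is observed, and $Z$ contains no induced path or cycle on four vertices.
\end{lemma}

\begin{proof}
Let $E$ be the component of $x$ in $V\setminus Z$. A component $D$ of $V\setminus(E\cup N(E))$ would satisfy $N(D)\subseteq N(E)\subseteq Z$. By Lemma~\ref{lem:joint}(b), $N(D)$ would be observed, and $D$ could be pruned. So $V=E\cup N(E)$, which is the first claim.

By Lemma~\ref{lem:joint}(a), every observed subset of $Z$ lies in a study meeting $E$. Hence in any minor with $C_x=E$ and all other $C_v$ inside $Z$, the variable $x$ belongs to every study. A gap inside a clique of $Z$ would now give type (III), and an induced path on four vertices would give type (IV). An induced cycle $z_1z_2z_3z_4$ would give type (III), using the sets $\{z_1\}$, $\{z_2\}$ and $\{z_3,z_4\}$.
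\end{proof}

\begin{proposition}\label{prop:irreducible}
A Blackwellian design that admits no simplification is a chain.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:chain}, it suffices to show that $Z$ is observed. Suppose it is not. By Lemma~\ref{lem:panel}, $Z$ contains two nonadjacent tests $z_1,z_2$. I find a panel test that belongs to every study, so that the design can be stratified.

\emph{Some $w\in Z$ is adjacent to all other panel tests.} Each component $K$ of $Y$ is adjacent to $x$, by Lemma~\ref{lem:panel}. The set $N(K)\setminus\{x\}\subseteq Z$ is observed, since a gap inside it would give a minor of type (II) with $C_y=K$. The design cannot be split, so $V\setminus\{x\}$ is connected. A passage through $K$ between two panel tests can be replaced by an edge. Hence $Z$ is connected.

The next argument is standard \citep{wolk}. Let $w$ have the largest degree in the graph on $Z$. If $w$ is not adjacent to all of $Z\setminus\{w\}$, there is an induced path $w,a,b$ in $Z$. Since $a$ has no larger degree than $w$, some neighbor $d\ne a$ of $w$ in $Z$ is not adjacent to $a$. Then $d,w,a,b$ induce a path or a cycle, contrary to Lemma~\ref{lem:panel}.

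\emph{The test $w$ is adjacent to $x$.} Suppose not. By Lemma~\ref{lem:joint}(a) with $E=Y\cup\{x\}$, the pair $\{w,z_j\}$ lies in a study meeting some component $K_j$ of $Y$. These components differ, because $N(K_j)\setminus\{x\}$ is a clique. Take a shortest path from $x$ to $w$ with interior in $K_j$, and let $y_j$ be its first interior vertex. Let $D$ consist of all vertices after $y_1$ and $y_2$ on the two paths. Then $D$ is connected, contains $w$, and contains no neighbor of $x$. Lemma~\ref{lem:joint}(b) with $E=\{x\}$ and $T=\{y_1,y_2\}$ shows that $y_1$ and $y_2$ are adjacent. This contradicts $K_1\ne K_2$.

\emph{Every study $S$ contains $w$.} By maximality of $S$, it suffices to show that $S\cup\{w\}$ is observed. First let $S\cap Y=\emptyset$. Then $(S\setminus\{x\})\cup\{w\}$ is a clique in $Z$ and is observed. If $x\in S$, this clique lies in $N(x)$, and Lemma~\ref{lem:joint}(a) with $E=\{x\}$ shows that $S\cup\{w\}$ is observed.

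Now let $S$ meet a component $K$ of $Y$, so that $S\subseteq K\cup N(K)$. Restrict the design to $K\cup N(K)\cup\{w\}$. The panel of the restriction is a clique and hence is observed. The restriction cannot be pruned, for the following reasons. A subset of $K$ has the same neighbors as in the original design, where it cannot be pruned. A set of tests whose neighbors all lie in the panel must miss $K$, because $K\cup\{x\}$ is connected. It must then also miss the panel, each member of which has a neighbor in $K\cup\{x\}$.

By Lemma~\ref{lem:chain}, the restriction is a chain $S_1,\dots,S_k$ with $x$ only in $S_1$. Since $w$ is adjacent to $x$, it lies in $S_1$. Since it belongs to the panel, it lies in $S_k$. So it lies in every $S_j$, and $S\cup\{w\}$ is observed.
\end{proof}

\end{document}
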